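\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Beyond Sharpness:\\ an exact admissibility criterion for post-hoc decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gr\"unwald showed that, when the loss function may be chosen after seeing the data, every admissible decision rule is maximally compatible with an e-variable. His converse requires the e-variable to be sharp and the losses to be rich. We remove both requirements. To every rule we attach an explicit function, its \emph{ceiling}, and prove that the rule is admissible if and only if it is maximally compatible with its ceiling. We determine exactly for which dominated null hypotheses this holds. They include all discrete nulls and arbitrary subsets of the usual exponential families. Some restriction is unavoidable: for one countable null, the admissible level-$\alpha$ tests form a complete coanalytic set, so that no criterion asking for the existence of suitable e-variables or priors can describe them. We extend the criterion from testing to decision problems, where we also correct the earlier converse. For post-hoc confidence intervals it says that the risk bound has to be exhausted only near points that occur as endpoints, and only in the limit.
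\end{abstract}

Suppose that a decision rule respects its Type-I risk bound, however the decision task is selected once the data are in. How can we tell whether a uniformly bolder rule would respect it too? This is the admissibility question of the Generalized Neyman--Pearson (GNP) theory of Gr\"unwald \cite{G}. Theorem~1 of that paper gives a necessary condition: the rule must be maximally compatible with some e-variable $S$, which means that it takes the boldest action whose loss does not exceed $S$. The condition is shown to be sufficient if the null distributions are mutually absolutely continuous, $S$ is \emph{sharp} (it has expectation $1$ under one of them), and the problem is \emph{rich} (every value of $S$ is the loss of some action). Many rules fall between the two statements. A finite list of actions is never rich for a continuously distributed e-variable. A nonrandomized test on discrete data rarely exhausts its level. Under a composite null, the bound may be approached without being attained.

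\paragraph{One Condition in Place of Three}
Our main result, Theorem~\ref{thm:main}, closes this gap. We divide the risk that a rule leaves unused under $P$ by the likelihood of $P$, and minimize over the null. This tells us, outcome by outcome, how much additional loss can be afforded. The rule is admissible precisely if no bolder action is affordable. Nothing is assumed about the losses. The null must have a bounded likelihood function, also after conditioning on an event, and this assumption is necessary as well as sufficient for the criterion to be correct in all testing problems.

\paragraph{From Tests to Intervals}
In estimation, an action has a loss at every parameter value, and a bolder action uses up risk at many values at once. Sharpness and richness then no longer imply admissibility, contrary to the general form of the theorem in \cite{G} (Example~\ref{ex:counter}). Our criterion does carry over. It shows that the e-confidence interval for a normal mean proposed in \cite{G} can be shortened at every level, and that an interval can be admissible although it is strictly conservative at every parameter value.

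\paragraph{Technical Contribution and Contents}
Section~\ref{sec:informal} introduces the criterion informally. Section~\ref{sec:formal} states Theorem~\ref{thm:main}, which also provides a minimal complete class, and Theorem~\ref{thm:hard}, which limits what can be achieved for the remaining nulls. Section~\ref{sec:decision} treats decision problems (Theorem~\ref{thm:general}) and confidence intervals (Theorem~\ref{thm:ci}). Section~\ref{sec:art} compares these results with the literature and Section~\ref{sec:discussion} concludes. Proofs are in the Supporting Information Appendix.

\paragraph{A Caveat}
We assume throughout that the model is dominated. This is weaker than the assumption in the converse part of \cite[Theorem~1]{G}, but it excludes many nonparametric nulls. We also keep the notion of admissibility of \cite{G}, which compares rules outcome by outcome. It is a minimal requirement and does not by itself guarantee good power.

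\section{Unused Risk and Where It Can Be Spent}\label{sec:informal}

Normalize the risk bound to $1$. Let $S(y)$ be the largest Type-I loss that a given rule can incur at outcome $y$, over all tasks. Under a null distribution $P$, the rule leaves $s(P)=1-\E_P[S]$ unused.

\subsection{Discrete Data}
Raising $S(y)$ by $h$ at a single outcome costs $hP(\{y\})$. The largest loss we can afford at $y$ is therefore
\begin{equation}\label{eq:discrete}
S(y)+\inf_P\frac{s(P)}{P(\{y\})}.
\end{equation}

\begin{example}
In \cite[Example~6]{G}, three outcomes have null probabilities $37/40$, $1/20$ and $1/40$, and the available losses are $0,9,19,21$. For the rule with losses $(0,9,19)$, formula \eqref{eq:discrete} gives $(3/37,\,10.5,\,22)$. Loss $21$ is affordable at the third outcome, so the rule is inadmissible. For $(0,9,21)$ it gives $(1/37,\,9.5,\,22)$. Nothing bolder is affordable, so this rule is admissible, although its risk is only $39/40$.
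\end{example}

\subsection{Continuous Data}
If the data have densities $p_P$, the analogue of the infimum in \eqref{eq:discrete} is $R(y)=\inf_P s(P)/p_P(y)$. Where $R>0$, any finite increase in loss is affordable, provided it is confined to a small enough set. One would expect that nothing is affordable where $R=0$. This is the delicate direction. The distribution that makes $s(P)/p_P(y)$ small may depend on $y$ and have a narrow spike there, and a spike need not contribute much to any expectation. Definition~\ref{def:cbl} below excludes exactly this behaviour.

\section{Formal Setting and Results for Testing}\label{sec:formal}

\subsection{Safety, Compatibility and the Ceiling}
Let the null $\cH$ be a nonempty set of distributions for $Y\in\cY$, with densities $p_P$ relative to a probability measure $\mu$. We write `a.e.' for $\mu$-almost everywhere and `a.s.' for almost surely under every $P\in\cH$. A \emph{non-null} set has positive $\mu$-measure. Essential suprema and infima of families of functions are taken relative to $\mu$. Recall that they are attained along countable subfamilies. Let $m(y)$ be the mass of the atom of $\mu$ containing $y$, with $m(y)=0$ off the atoms. An \emph{e-variable} is a measurable $U:\cY\to[0,\infty]$ with $\E_P[U]\le1$ for all $P\in\cH$.

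The following notions are from \cite{G}. A \emph{GNP testing problem} is a nonempty set $\cB$ of tasks, each with an action space $\cA_b$ and a Type-I loss $L_b:\cA_b\to[0,\infty)$. A \emph{rule} $\delta$ consists of maps $\delta_b:\cY\to\cA_b$. We write $\ell_b(y)=L_b(\delta_b(y))$, and $\ell'_b$ for the losses of a rule $\delta'$, and we require these functions to be measurable. The rule is \emph{(Type-I risk) safe} if some e-variable $U$ satisfies $\ell_b(y)\le U(y)$ for all $b$ and $y$.

A larger Type-I loss stands for a smaller Type-II loss. So $\delta'$ is \emph{at least as good as} $\delta$ if $\ell'_b\ge\ell_b$ a.s.\ for each $b$. The rules are \emph{equivalent} if each is at least as good as the other, and $\delta'$ is \emph{strictly better} if it is at least as good and not equivalent. A safe rule is \emph{admissible} if no safe rule is strictly better.

For measurable $V:\cY\to[0,\infty]$, we call $\delta$ \emph{compatible} with $V$ if $\ell_b\le V$ a.s.\ for each $b$. It is \emph{maximally compatible} if, in addition, no compatible rule is strictly better. In \cite{G} the inequality is required everywhere. For a rule that satisfies it everywhere, the two notions of maximality agree, since a competitor can be reset to $\delta$ wherever it exceeds $V$.

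\begin{definition}\label{def:ceiling}
The \emph{envelope} of a rule $\delta$ is $S=\esssup_{b}\ell_b$. If $\delta$ is safe, $S$ is an e-variable. We then define the \emph{slack} and the \emph{reserve} by
\begin{equation}\label{eq:reserve}
s(P)=1-\E_P[S],\qquad R=\essinf_{P\in\cH}\frac{s(P)}{p_P},
\end{equation}
where the ratio is $\infty$ on $\{p_P=0\}$. The \emph{ceiling} of $\delta$ is
\[
\bar S=\begin{cases}
S+R/m&\text{where }m>0,\\
S&\text{where }m=0\text{ and }R=0,\\
\infty&\text{where }m=0\text{ and }R>0.
\end{cases}
\]
\end{definition}

\begin{definition}\label{def:cbl}
A family of distributions has \emph{conditionally bounded likelihood} (CBL) if, for every event $A$,
\[
G_A:=\esssup_{P:\,P(A)>0}\frac{p_P}{P(A)}<\infty\quad\text{a.e.\ on }A.
\]
Here $P$ ranges over the family, and an empty supremum is $0$.
\end{definition}

On $A$, the function $G_A$ is the maximized likelihood of the model conditioned on $A$. CBL fails for a single normal observation with unknown mean and variance. It holds in many standard settings, with no compactness assumption.

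\begin{proposition}\label{prop:cbl}
A family has CBL in each of the following cases.
\begin{enumerate}
\item The family is finite, or $\mu$ is purely atomic.
\item Its densities are $p_\eta=\exp(\eta\cdot T-\psi(\eta))$, with $\eta$ in an arbitrary set $N\subseteq\reals^d$, and the law of $T$ under $\mu$ has a Lebesgue density.
\item It consists of mixtures of members of a family with CBL.
\end{enumerate}
\end{proposition}

For instance, the second case covers every null hypothesis within a Gaussian linear model with at least one residual degree of freedom.

\subsection{Admissibility}
\paragraph{Main Result}

\begin{theorem}\label{thm:main}
Let $\cH$ be dominated, and let $\delta$ be a safe rule in any GNP testing problem.
\begin{enumerate}
\item If $\delta$ is admissible, then it is maximally compatible with its ceiling.
\item If $\cH$ has CBL, the converse holds. More generally, for any $\cH$, the rule is admissible if it is maximally compatible with the ceiling obtained by restricting the infimum in \eqref{eq:reserve} to a nonempty subfamily with CBL.
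\item If $\cH$ does not have CBL, then the converse of Part~1 fails in some problem with one task and two actions.
\item Suppose that each set $L_b(\cA_b)$ contains the limits of its bounded increasing sequences. If $\delta$ is inadmissible, then some admissible rule is strictly better.
\end{enumerate}
\end{theorem}

Thus the criterion characterizes admissibility in all testing problems for $\cH$ if and only if $\cH$ has CBL. In that case, and for losses as in Part~4, the safe rules that satisfy it form the minimal complete class.

The converse in \cite[Theorem~1]{G} is the special case of Part~2 in which the subfamily is a single distribution with slack zero. Indeed, richness forces the given e-variable to equal the envelope (Lemma~\ref{lem:rich}). Sharpness and mutual absolute continuity then make the reserve vanish a.s., so the ceiling equals the envelope as well.

For exponential families the criterion has a geometric form.

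\begin{corollary}\label{cor:exp}
Let $\cH$ be as in Proposition~\ref{prop:cbl}(2), let $\delta$ be safe, and define the convex set
\[
D=\Big\{x\in\reals^d:\ \sup_{\eta\in N}\big(\eta\cdot x-\psi(\eta)-\log s(P_\eta)\big)<\infty\Big\}.
\]
Then $\delta$ is admissible if and only if it is maximally compatible with its envelope and, in each task, a.s.\ plays an action of largest loss on $\{T\in D\}$.
\end{corollary}

\begin{example}\label{ex:iut}
Let $Y\sim N(\eta,I_2)$, with null $\min(\eta_1,\eta_2)\le0$ and one task with losses $0$ and $1/\alpha$. The usual test rejects if $\min(Y_1,Y_2)>z=\Phi^{-1}(1-\alpha)$. Its slack is $1-\Phi(\eta_1-z)\Phi(\eta_2-z)/\alpha$, which has infimum $0$ but never vanishes. For $\eta_1\le0$ the slack is at least $\Phi(z-\eta_2)$, with equality at $\eta_1=0$. By Mills' ratio, $\inf_u\Phi(z-u)/\Phi'(y_2-u)$ is positive exactly if $y_2<z$. Together with the symmetric case this gives
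\[
D=\{y:\max(y_1,y_2)<z\}.
\]
So the test is inadmissible. That it can be enlarged is known \cite{Berger}; see \cite{PW} for a critique of such enlargements. The reserve locates all of them. By Lemma~\ref{lem:key}, any region that can be added lies a.e.\ in $D$, and every non-null subset of $D$ has a non-null part that can be added.
\end{example}

\subsection{No Certificate Works for All Nulls}
When CBL fails, one might look for a different criterion of the traditional kind: a rule is admissible if and only if \emph{there exist} an e-variable, a prior, or a sequence of priors with certain properties. We show that this is impossible, already in the classical Neyman--Pearson problem with losses $0$ and $1/\alpha$.

Here a rule is a rejection region. Let $\cW$ be the set of regions modulo $\mu$-null sets, with metric $\mu(W\triangle W')$. It is a Polish space if $\cY$ is standard Borel. A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of a product with another Polish space, and \emph{coanalytic} if its complement is analytic. A coanalytic set is \emph{complete} if every coanalytic set is its preimage under a Borel map. Such a set is not analytic \cite{Kechris}.

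\begin{theorem}\label{thm:hard}
For each $\alpha\in(0,1/3]$ there is a countable null of mutually absolutely continuous distributions on a standard Borel space for which the admissible level-$\alpha$ regions form a complete coanalytic subset of $\cW$. Hence there are no Polish space $\Xi$ and Borel set $\mathcal D\subseteq\cW\times\Xi$ such that
\[
W\text{ is admissible}\iff(W,\xi)\in\mathcal D\text{ for some }\xi\in\Xi .
\]
\end{theorem}

The certificate $\xi$ may encode countably many e-variables and priors, and $\mathcal D$ may impose countably many conditions on integrals and their limits. Every sufficient condition of this form misses some admissible test, even if it is tailored to this one null. There is no conflict with theorems in the tradition of Stein \cite{Stein}, which rely on convexity: a rule in this problem cannot randomize.

\section{Decision Problems and Confidence Intervals}\label{sec:decision}

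\subsection{The Criterion for Decision Problems}
A \emph{GNP decision problem} \cite{G} has a model $\cP$, here dominated by $\mu$, a parameter map $\phi$ from $\cP$ onto $\Theta$, and losses $L_b:\Theta\times\cA_b\to[0,\infty)$. Each $\theta$ defines a testing problem with null $\cH(\theta)=\{P:\phi(P)=\theta\}$. In statements about a given $\theta$, `a.s.' refers to $\cH(\theta)$. Safety, compatibility with a collection $(V_\theta)$, and being at least as good are required for every $\theta$. The other notions are derived from these as before. A rule now has losses $\ell_{b,\theta}$ and envelopes $S_\theta$. If it is safe, it has slack $s(P)=1-\E_P[S_{\phi(P)}]$ and reserves $R_\theta$.

Part~2 of Theorem~3 in the appendix of \cite{G} states that, under mutual absolute continuity, a rule that is maximally compatible with a collection of e-variables is admissible if sharpness and richness hold for each $\theta$. This needs a correction.

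\begin{example}\label{ex:counter}
Let $\Theta=\{1,2\}$ index two normal distributions. Take one task, whose actions have loss vectors $(0,0)$, $(u,2)$ and $(2,u)$ for $u\ge0$. The e-variables $V_1=V_2=1$ are sharp and the problem is rich for both. Only the action $(0,0)$ is compatible, so always playing it is maximally compatible. But it is safe, and strictly better, to play $(2,2)$ on an event whose probability lies in $(0,1/2]$ under both distributions.
\end{example}

The trouble is that richness no longer forces the given e-variables to be the envelopes. Working with the envelopes avoids it. For $0<t<\infty$, let $w_t=1/m$ where $m>0$, and $w_t=t$ elsewhere. Our criterion for a safe rule is:
\begin{equation}\label{eq:C}\tag{C}
\text{for every $t$, $\delta$ is maximally compatible with }(S_\theta+w_tR_\theta)_{\theta\in\Theta}.
\end{equation}
For testing, this is equivalent to maximal compatibility with the ceiling.

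\begin{theorem}\label{thm:general}
Let $\delta$ be a safe rule in a GNP decision problem with a dominated model.
\begin{enumerate}
\item Suppose that $\cB$ is countable, or that the problem is a testing problem or an interval problem (Section~\ref{sec:ci}). If $\delta$ is admissible, it satisfies \eqref{eq:C}.
\item Conversely, \eqref{eq:C} implies admissibility in each of these cases:
\begin{enumerate}
\item $\mu$ is purely atomic;
\item every $\cH(\theta)$ has CBL, and $R_\theta=0$ a.s.\ for all but finitely many $\theta$;
\item $\cP$ has CBL, and $\cB$ and all $\cA_b$ are finite.
\end{enumerate}
In (b), one may instead compute each $R_\theta$ from a nonempty subfamily of $\cH(\theta)$ and require CBL only of that subfamily.
\end{enumerate}
\end{theorem}

The condition on the reserves in (b) is vacuous for finite $\Theta$, as in multiple testing, where $\theta$ is the set of true nulls. Case (b) also repairs the statement in \cite{G}: under mutual absolute continuity, a safe rule is admissible if \emph{its own envelopes} are sharp and it is maximally compatible with them. CBL alone does not suffice in Part~2; see Example~\ref{ex:dyadic} in the appendix.

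\subsection{Sharpness Is Needed Only at the Endpoints}\label{sec:ci}
In an \emph{interval problem}, $\Theta\subseteq\reals$ is an open interval and $\cB\subseteq(0,\infty)$ is arbitrary. The actions are the compact subintervals of $\Theta$ and the empty set, and $L_b(\theta,a)=b\,\one\{\theta\notin a\}$. Rules $\delta_b=[l_b,r_b]$ are required to have measurable endpoints, with $l_b=\infty$ and $r_b=-\infty$ for the empty set. The choice $\cB=\{1/\alpha\}$ gives ordinary confidence intervals, and $\cB=[1,\infty)$ gives the post-hoc intervals of \cite{G}.

We call the model \emph{regular} if $\mu$ is atomless and, for every compact $J\subset\Theta$, there are measurable functions $f_J,F_J$ with
\[
0<f_J\le p_P\le F_J<\infty\quad\text{a.e., whenever }\phi(P)\in J.
\]
Such bounds exist if the densities are positive and continuous in the parameters, and any nuisance parameter ranges over a compact metric space. In a regular model the empty set is only a convenience: it is equivalent to a one-point interval with a continuous distribution.

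For a safe rule, put $\sigma(\theta)=\inf_{P\in\cH(\theta)}s(P)$. Let $K^+$ be the set of $x\in\Theta$ such that $\sigma$ has infimum $0$ on $[x,x+\epsilon)\cap\Theta$ for every $\epsilon>0$. Define $K^-$ in the same way with $(x-\epsilon,x]$.

\begin{theorem}\label{thm:ci}
For a safe rule $\delta$ in an interval problem with a regular model, admissibility is equivalent to \eqref{eq:C}. It is also equivalent to the following three conditions together.
\begin{enumerate}
\item[(i)] $\delta$ is maximally compatible with its envelopes $(S_\theta)$.
\item[(ii)] For every $b$, a.e.\ on $\{l_b<r_b\}$ we have $l_b\in K^+$ and $r_b\in K^-$.
\item[(iii)] If $\delta_b=\{x\}$ on a non-null set, for some fixed $b$ and $x$, then $\sigma(x)=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dense}
Let $\mu$ be atomless and $\cP=\{P_\theta:\theta\in\Theta\}$, with densities positive and continuous in $\theta$. Let $\delta$ be safe, with each $\delta_b$ a.s.\ not a single point. Suppose that every nonempty open subinterval of $\Theta$ contains an endpoint of some $\delta_b$ with positive probability. Then $\delta$ is admissible if and only if (i) holds and $S_\theta$ is sharp for a dense set of $\theta$.
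\end{corollary}

\begin{example}[The normal e-confidence interval]
For $n$ observations from $N(\theta,1)$, Examples~4 and~5 of \cite{G} use $\cB=[1,\infty)$ and the e-variables
\[
V_\theta=e^{-\lambda^2/2}\cosh\big(\lambda\sqrt n(\hat\theta-\theta)\big),\qquad\lambda^2=2(n/n^*)\log(2/\alpha^*),
\]
where $\hat\theta$ is the sample mean and $n^*,\alpha^*$ are tuning constants. For $1\le\kappa<e^{\lambda^2/2}$, let $\delta^\kappa_b=\{\theta:\kappa V_\theta\le b\}$. Because no task has $b<1$, the envelope is $\kappa V_\theta\one\{\kappa V_\theta>1\}$. Its expectation does not depend on $\theta$. It increases continuously in $\kappa$, from a value below $1$ to $e^{\lambda^2/2}$, and so equals $1$ at some $\kappa^*>1$.

The rule $\delta^{\kappa^*}$ has $\sigma\equiv0$. It satisfies (i), since a compatible rule can exclude $\theta$ in task $b$ only if $\kappa^*V_\theta\ge b$, and equality has probability zero. Hence it is admissible. The interval described as admissible in \cite[Example~5]{G} contains $\delta^1_b$, so $\delta^{\kappa^*}$ is strictly shorter for every sample and every $b$. For $n=n^*$ and $\alpha^*=0.05$ one finds $\kappa^*\approx1.14$, and the half-width at $b=20$ drops from about $2.72/\sqrt n$ to $2.67/\sqrt n$. The rescaling is an instance of the boosting of Wang and Ramdas \cite{WR}. Theorem~\ref{thm:ci} shows that no further improvement is possible.
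\end{example}

\begin{example}[Admissible, but nowhere exact]
Let $Y\sim N(\theta,1)$ and $\cB=\{20\}$. Choose $c\approx2.18$ with $\Phi(c-\frac12)-\Phi(-c-\frac12)=0.95$. Report the union of the intervals $[k,k+1]$, $k\in\mathbb Z$, for which $|Y-k-\frac12|\le c$. The coverage exceeds $0.95$ at every $\theta$, including the integers. But it tends to $0.95$ as $\theta$ approaches an integer from either side. All endpoints are integers, so (ii) holds. Condition (i) is automatic for a single task, and (iii) is vacuous. The interval is therefore admissible.
\end{example}

\section{State of the Art}\label{sec:art}
The closest successor to \cite{G} is the paper of Chugg, Lardy, Ramdas and Gr\"unwald \cite{CLRG}. They compare accept/reject rules by expected Type-II loss, and obtain complete characterizations for a point null against a point alternative. Koning \cite{Koning} shows that non-dominated post-hoc tests arise by thresholding e-values. Our results concern the original ordering of \cite{G}, and cover composite nulls, arbitrary action spaces and estimation.

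\paragraph{Admissible E-Variables}
Admissibility of an e-variable corresponds to a single task with $L(a)=a$ on $[0,\infty)$. Clerico \cite{Clerico} and Larsson, Ramdas and Ruf \cite{LRR} describe the admissible e-variables for nulls generated by constraints. The latter also prove that a minimal complete class of e-variables exists under a reference measure. Part~4 of Theorem~\ref{thm:main} extends this to rules, by a standard exhaustion argument.

Comparing slack with likelihood is in the spirit of the method of Blyth and Stein \cite{Blyth,Stein}, and it appears in two recent \emph{sufficient} conditions for e-variables. Ramdas and Martinez-Taboada \cite[Lemma~A.1]{RM} require the infimum in \eqref{eq:discrete} to vanish at every point. Ramdas \cite[Lemma~3.5]{Ramdas} requires nulls $P_j$ and constants $a_j$ such that $a_jp_{P_j}$ converges a.e.\ to a positive function while $a_js(P_j)\to0$. He uses this to exhibit admissible e-variables that are not sharp. Such a sequence has CBL, by Fatou's lemma, and reserve zero, so this condition is an instance of Theorem~\ref{thm:main}(2). To our knowledge, the equivalence in Theorem~\ref{thm:main}, the identification of CBL as its exact scope, and Theorem~\ref{thm:hard} are new.

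\paragraph{Beyond a Single Null}
Envelopes already occur in \cite[Proposition~1]{G}. Bai and Ramdas \cite{BR} develop the idea of improving a general decision rule by adding unused risk to its envelopes, and prove admissibility results for conformal risk control. The necessity half of our criterion is an improvement of this type. Admissibility in multiple testing is studied in \cite{GHS,SW,COI}. For discrete data and one fixed level, Wang \cite{Wang14,Wang23} constructs confidence intervals that are admissible under set inclusion. We know of no earlier characterization of admissible post-hoc intervals.

\section{Discussion and Future Work}\label{sec:discussion}
\paragraph{Sharpness and Richness Revisited}
The two conditions of \cite{G} serve separate purposes. Richness identifies the e-variable with the envelope, and is not needed once we start from the envelope. Sharpness makes the reserve vanish. But the reserve can also vanish through a limit, and it may stay positive wherever no bolder action fits under the ceiling.

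\paragraph{What Remains Open}
Theorem~\ref{thm:ci} does not cover unrestricted nuisance parameters, such as the variance in a $t$-interval. For these we have the necessity of \eqref{eq:C} and the sufficient condition in Theorem~\ref{thm:general}(2b), but no equivalence. We have proved completeness of the admissible rules only for testing. Finally, the null in Theorem~\ref{thm:hard} is artificial, and we do not know whether the same phenomenon occurs for a null in common use.

\newpage
\appendix
\section*{\Large Supporting Information Appendix}

\section{Supporting Information for Theorems~\ref{thm:main} and~\ref{thm:general}}
We first prove Proposition~\ref{prop:cbl} and two lemmas. We then prove Theorem~\ref{thm:general} and derive Theorem~\ref{thm:main}. We use $0\cdot\infty=0$. Note that CBL gives
\begin{equation}\label{eq:cbl}
p_P\le G_A\,P(A)\quad\text{a.e.\ on }A
\end{equation}
for every $P$ in the family, including those with $P(A)=0$.

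\subsection{Preparations}
\begin{proof}[Proof of Proposition~\ref{prop:cbl}]
(1) The finite case is clear. On an atom contained in $A$ we have $p_P\le P(A)/m$.

(2) We use a classical half-space bound for Laplace transforms; compare \cite[Chapter~9]{BN}. Let $A$ be non-null and put $\nu(\cdot)=\mu(A\cap\{T\in\cdot\})$. Let $C$ be the closed convex hull of the support of $\nu$. The boundary of $C$ is Lebesgue-null, so $\nu$-almost every $x$ is interior to $C$. For such $x$ and every unit vector $u$, the open half-space $\{v:u\cdot(v-x)>0\}$ meets the support and thus has positive mass. This mass is lower semicontinuous in $u$, by Fatou's lemma, so it has a positive minimum on the sphere. Hence the upper semicontinuous function $c(x)=\inf_{|u|=1}\nu\{v:u\cdot(v-x)\ge0\}$ is positive $\nu$-almost everywhere. Integrating over $\{v:\eta\cdot(v-x)\ge0\}$ gives $P_\eta(A)\ge c(x)e^{\eta\cdot x-\psi(\eta)}$. So $G_A\le1/c(T)<\infty$ a.e.\ on $A$.

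(3) Inequality \eqref{eq:cbl} says that $P(A')\le P(A)\int_{A'}G_A\,d\mu$ for all events $A'\subseteq A$. This is preserved under mixing.
\end{proof}

Safety is a requirement at every outcome, whereas envelopes are defined up to null sets. For uncountable $\cB$ the following lemma reconciles the two.

\begin{lemma}\label{lem:version}
Consider a problem as in Part~1 of Theorem~\ref{thm:general}. If every envelope $S_\theta$ of a rule $\delta$ is an e-variable for $\cH(\theta)$, then $\delta$ is equivalent to a safe rule. In an interval problem there is, moreover, one countable $\cB_0\subseteq\cB$ such that $S_\theta=\sup_{b\in\cB_0}\ell_{b,\theta}$ a.e.\ for every $\theta$.
\end{lemma}

\begin{proof}
If $\cB$ is countable, $\delta$ is itself safe.

\emph{Testing.} Let $I_b$ be the set of $u\in[0,\infty]$ such that some action in $\cA_b$ has loss at most $u$. These sets are half-lines, so $I=\bigcap_bI_b$ is the intersection of countably many of them. Since $S\in I_b$ a.e.\ for each $b$, we have $S\in I$ a.e. Put $U=S$ on $\{S\in I\}$ and $U=\infty$ elsewhere. This is an e-variable with values in $I$. For each $b$, fix a sequence of actions whose losses tend to $\inf L_b$, including a minimizer if there is one. On the null set $\{\ell_b>U\}$, replace $\delta_b$ by the first action in the sequence with loss at most $U$. The new rule has losses bounded by $U$ everywhere.

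\emph{Intervals.} For each rational $c>0$ with $\cB\cap[c,\infty)\ne\emptyset$, choose a countable $\cB_c\subseteq\cB\cap[c,\infty)$ along which $\esssup_{b\ge c}l_b$ and $\essinf_{b\ge c}r_b$ are attained. Let $\cB_0$ be the union of these sets and of a countable cofinal subset of $\cB$. Put $U_\theta=\sup_{b\in\cB_0}\ell_{b,\theta}$. Then $U_\theta\le S_\theta$ a.e., so $U_\theta$ is an e-variable.

For each $b$ there is a null set $N_b$ outside which $\bigcap_{b'\in\cB_c}\delta_{b'}\subseteq\delta_b$ for all rational $c\in(0,b)$. Let $y\notin N_b$ and $U_\theta(y)<b$, and choose a rational $c$ strictly between these two numbers. Then $\theta\in\delta_{b'}(y)$ for all $b'\in\cB_c$, so $\theta\in\delta_b(y)$. Thus $\ell_{b,\theta}\le U_\theta$ outside $N_b$, for all $\theta$. On $N_b$, replace $\delta_b$ by the original $\delta_{b^+}$ for a fixed $b^+\in\cB_0$ with $b^+\ge b$. The inequality now holds everywhere, so the new rule is safe. It also follows that $S_\theta\le U_\theta$ a.e.
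\end{proof}

\paragraph{Key Lemma: Spending the Reserve}
\begin{lemma}\label{lem:key}
Let $S$ be an e-variable for a family $\cH$, with $s$ and $R$ as in \eqref{eq:reserve}.
\begin{enumerate}
\item[(a)] If $\int_Aw_t\,d\mu\le1$, then $S+w_tR\one_A$ is an e-variable.
\item[(b)] Let $h:\cY\to[0,\infty)$ be measurable with $\E_P[h]\le s(P)$ for all $P\in\cH$. Then $h\le R/m$ a.e.\ on the atoms. If $\cH$ has CBL, there is a measurable $\tau:\cY\to[1,\infty)$ with $h\le\tau R$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $Rp_P\le s(P)$ a.e., and hence $\E_P[w_tR\one_A]\le s(P)$.

(b) On an atom, $h$ and $p_P$ are a.e.\ constant, so $hp_Pm\le\E_P[h]\le s(P)$. Taking the essential infimum over $P$ proves the first claim. For the second, let $A_k=\{2^k\le h<2^{k+1}\}$ for $k\in\mathbb Z$. Then $2^kP(A_k)\le s(P)$, and \eqref{eq:cbl} gives
\[
hp_P\le2^{k+1}G_{A_k}P(A_k)\le2G_{A_k}s(P)\quad\text{a.e.\ on }A_k .
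\]
Put $\tau=1+2G_{A_k}$ on $A_k\cap\{G_{A_k}<\infty\}$, and $\tau=1$ outside these sets. Then $h/\tau\le s(P)/p_P$ a.e.\ for every $P$, so $h/\tau\le R$ a.e.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Both parts use the following construction. Let $\delta'$ be strictly better than $\delta$. Then there are $b$, $\theta_0$ and $P_0\in\cH(\theta_0)$ such that
\[
A_0=\{\ell'_{b,\theta_0}>\ell_{b,\theta_0}\}\cap\{p_{P_0}>0\}
\]
is non-null. For non-null $A\subseteq A_0$, let $\delta^A$ follow $\delta'$ in task $b$ on $A$, and follow $\delta$ in all other cases. Then $\delta^A$ is also strictly better than $\delta$. If $A_0$ contains no atom, then $m=0$ and $w_t=t$ a.e.\ on $A_0$.

\medskip\noindent\emph{Part 1.}
Suppose that \eqref{eq:C} fails. Then some strictly better $\delta'$ is compatible with $(S_\theta+w_tR_\theta)$ for some $t$. If $A_0$ contains an atom, let $A$ be that atom. Otherwise choose $A\subseteq A_0$ with $0<\mu(A)\le1/t$. In both cases $\int_Aw_t\,d\mu\le1$. For every $\theta$, the envelope of $\delta^A$ is a.s.\ at most $S_\theta+w_tR_\theta\one_A$, which is an e-variable by Lemma~\ref{lem:key}(a). By Lemma~\ref{lem:version}, $\delta^A$ is equivalent to a safe rule. So $\delta$ is inadmissible.

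\medskip\noindent\emph{Part 2.}
Suppose that $\delta'$ is safe and strictly better, with envelopes $S'_\theta$. Put $h_\theta=(\ell'_{b,\theta}-S_\theta)^+$. Since $S_\theta$ is a countable supremum of losses of $\delta$, we have $S'_\theta\ge S_\theta$ a.s. Also $S'_\theta\ge\ell'_{b,\theta}$ a.e. So $S'_\theta\ge S_\theta+h_\theta$ a.s., and
\begin{equation}\label{eq:excess}
\E_P[h_\theta]\le s(P)\quad\text{for all $\theta$ and all }P\in\cH(\theta).
\end{equation}
It suffices to find one $t$ and one non-null $A\subseteq A_0$ such that, for every $\theta$, $h_\theta\le w_tR_\theta$ a.s.\ on $A$. For then $\delta^A$ contradicts \eqref{eq:C}.

If $A_0$ contains an atom, that atom will do, by Lemma~\ref{lem:key}(b). This settles case (a). From now on assume that $A_0$ contains no atom.

In case (b), Lemma~\ref{lem:key}(b), applied to $\cH(\theta)$ or to the chosen subfamily, gives $h_\theta\le\tau_\theta R_\theta$ a.e. If $R_\theta=0$ a.s., then $h_\theta=0$ a.s. Let $\tau$ be the maximum of $1$ and the $\tau_\theta$ for the finitely many other $\theta$. Take $A=A_0\cap\{\tau\le t\}$, which is non-null for large $t$.

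In case (c), identify actions of a task that have the same loss vector. The event that a rule plays a given action is then measurable. Choose a non-null $A_1\subseteq A_0$ on which $\delta'_b$ and all $\delta_{b'}$ are constant. With $S_\theta=\max_{b'}\ell_{b',\theta}$, each $h_\theta$ equals a constant $u_\theta$ on $A_1$. By \eqref{eq:excess}, $u_\theta P(A_1)\le s(P)$ for $P\in\cH(\theta)$. Compute $G_{A_1}$ from the whole model $\cP$, and choose $t$ such that $A=A_1\cap\{G_{A_1}\le t\}$ is non-null. By \eqref{eq:cbl}, $u_\theta p_P\le t\,s(P)$ a.e.\ on $A$. Hence $h_\theta\le tR_\theta$ a.e.\ on $A$. \qed

\begin{example}[CBL alone is not enough]\label{ex:dyadic}
Let $\mu$ be Lebesgue measure on $[0,1)$, and let $\Theta$ consist of the dyadic intervals of length $|\theta|\le1/2$. Take distinct $P_\theta$ with densities between $1/2$ and $2$. This model has CBL. In task $n\ge1$, an action is a dyadic interval $a$ of length $2^{-n}$, with loss $\one\{|\theta|=2^{-n},\,\theta\ne a\}$. In task $0$, action $a\in\{0,1\}$ has loss $a$ for all $\theta$.

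Let $\delta_0=0$, and let $\delta_n(y)$ be the interval containing $y$. Then $S_\theta(y)=\one\{y\notin\theta\}$ and $R_\theta\le4|\theta|$. Tasks $n\ge1$ admit no improvement, as their loss vectors are pairwise incomparable. A rule compatible with $(S_\theta+tR_\theta)$ must play $0$ a.e.\ in task $0$, since every $y$ lies in some $\theta$ with $4t|\theta|<1$. So \eqref{eq:C} holds. Yet switching to $\delta_0=1$ is safe and strictly better.
\end{example}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exp}}
For a testing problem, let $M=\bigcup_bL_b(\cA_b)$, and let $M^*\subseteq[0,\infty]$ be the set of suprema of nonempty subsets of $M$. Every envelope has a version with values in $M^*$. Richness relative to $U$ means that $U$ takes its values in $M$.

\begin{lemma}\label{lem:rich}
If $U$ takes values in $M^*$ and $\delta$ is maximally compatible with $U$, then the envelope of $\delta$ equals $U$ a.s.
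\end{lemma}

\begin{proof}
Let $M_0$ consist of a countable dense subset of $M$ and the countably many points of $M$ that are isolated from the left in $M$. Then $v=\sup\{u\in M_0:u\le v\}$ for all $v\in M$, and hence for all $v\in M^*$. Let $u=L_b(a)\in M_0$. Switching to $a$ in task $b$ on $\{\ell_b<u\le U\}$ preserves compatibility, so by maximality this event has probability zero under every $P\in\cH$. Thus $S\ge u$ a.s.\ on $\{U\ge u\}$. As $M_0$ is countable, $S\ge U$ a.s. Compatibility gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parts 1 and 2.} These follow from Theorem~\ref{thm:general}(1) and (2b), once we show that \eqref{eq:C} is equivalent to maximal compatibility with $\bar S$. The argument is the same if the reserve is computed from a subfamily. Since $S\le S+w_tR\le\bar S$, maximal compatibility with $\bar S$ implies \eqref{eq:C}. Conversely, let $\delta'$ be strictly better than $\delta$ and compatible with $\bar S$, and take $b$ and $A_0$ as above. At each outcome, $S+w_tR$ either equals $\bar S$ for all $t$ or tends to $\infty$ with $t$. Losses are finite, so $A=A_0\cap\{\ell'_b\le S+w_tR\}$ is non-null for some $t$. Then $\delta^A$ violates \eqref{eq:C}.

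\emph{Part 3.} If CBL fails, there is an event $A'$ for which $A=A'\cap\{G_{A'}=\infty\}$ is non-null. We have $P(A)\le P(A')$, and $p_P=0$ a.e.\ on $A$ if $P(A)=0$. Hence $G_A\ge G_{A'}=\infty$ a.e.\ on $A$. In particular $P(A)>0$ for some $P\in\cH$. Also, $A$ contains no atom, since $G_A\le1/m$ on such an atom.

Take one task with losses $0$ and $1$, and the safe rule with loss $S=1-\one_A$. Then $s(P)=P(A)$, so $R=1/G_A=0$ and $\bar S=0$ a.e.\ on $A$. Outside $A$ the rule already incurs the largest loss. So it is maximally compatible with $\bar S$. But the rule with constant loss $1$ is safe and strictly better.

\emph{Part 4.} The claim does not involve $\mu$. By the Halmos--Savage theorem \cite{HS} we may take $\mu$ to be a countable mixture of members of $\cH$, so that `a.e.' and `a.s.' coincide. Let $\mathcal U$ be the set of $M^*$-valued e-variables. Start with $U_0=S$. Among the $U\in\mathcal U$ with $U\ge U_{n-1}$ a.e., choose $U_n$ to maximize $\int\arctan U\,d\mu$ to within $1/n$. By monotone convergence, $U^*=\sup_nU_n\in\mathcal U$. If $U\in\mathcal U$ and $U\ge U^*$ a.e., then $\int\arctan U\,d\mu\le\int\arctan U^*d\mu+1/n$ for all $n$. So $U=U^*$ a.e., that is, $U^*$ is maximal in $\mathcal U$.

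For each $b$ we have $\ell_b\le U^*<\infty$ a.e. On this event, let $\delta^*_b$ play an action with loss $\max\{u\in L_b(\cA_b):u\le U^*\}$, and elsewhere let it follow $\delta_b$. The maximum exists by assumption. It is a monotone function of $U^*$, hence measurable. The rule $\delta^*$ is at least as good as $\delta$ and is maximally compatible with $U^*$. Its envelope is $U^*$ by Lemma~\ref{lem:rich}, and by Lemma~\ref{lem:version} we may take it to be safe.

A safe rule that is at least as good as $\delta^*$ has an envelope in $\mathcal U$ that is at least $U^*$, and so equal to $U^*$. Such a rule is compatible with $U^*$ and cannot be strictly better. Thus $\delta^*$ is admissible. If $\delta$ is inadmissible, the two are not equivalent, so $\delta^*$ is strictly better.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The set $D$ is the effective domain of a supremum of affine functions, or is empty if some slack vanishes. So it is convex. The functions $x\mapsto s(P_\eta)e^{\psi(\eta)-\eta\cdot x}$ are continuous. By the Lindel\"of property, their pointwise infimum is the infimum of a countable subfamily. Evaluated at $T$, it is therefore a version of $R$, and $\{R>0\}=\{T\in D\}$. Since $\mu$ is atomless, $\bar S=\infty$ on this event and $\bar S=S$ elsewhere.

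If $\ell_b<\sup L_b$ on a non-null part of $\{T\in D\}$, then one fixed action has larger loss than $\ell_b$ on a non-null subset of that part, and $\delta$ is not maximally compatible with $\bar S$. If this happens for no $b$, improvements can occur only outside $\{T\in D\}$, and maximal compatibility with $\bar S$ and with $S$ coincide. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Supporting Information for Theorem~\ref{thm:hard}}
Let $X=\{0,1\}^{\mathbb N}$, and let $Q\subset X$ be the set of sequences with finitely many ones. We use Hurewicz's theorem \cite[Section~27.B]{Kechris}: in the space of nonempty compact subsets of $X$, with the Hausdorff metric, the set $\{C:C\subseteq Q\}$ is complete coanalytic. We will construct one null and a Borel map $C\mapsto W_C$ such that $W_C$ is admissible exactly if $C\subseteq Q$.

\paragraph{A Family of Martingales}
Let $\nu$ be the fair-coin measure on $Z=\{-1,1\}^{\mathbb N}$. For $x\in X$ and $z\in Z$ put
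\[
g_{x,0}=\tfrac12,\qquad g_{x,n}=g_{x,n-1}+x_nz_n\,g_{x,n-1}(1-g_{x,n-1}).
\]
For fixed $x$ this is a $\nu$-martingale with values in $(0,1)$. Let $g_x$ be its limit. If $x\in Q$, then $g_x<1$ everywhere. If $x\notin Q$, the increments can tend to zero only where $g_x(1-g_x)=0$. So $g_x$ is then $\nu$-a.e.\ the indicator of a set of measure $1/2$.

For $f\in L^1(\nu)$, the map $x\mapsto\int fg_x\,d\nu$ is continuous. Indeed, if $f$ depends only on $z_1,\dots,z_n$, the integral equals $\int fg_{x,n}\,d\nu$ and depends only on $x_1,\dots,x_n$. Such $f$ are dense in $L^1(\nu)$, and the approximation is uniform in $x$ because $0\le g_x\le1$. For a probability density $f$ and a nonempty compact $C\subseteq X$, put
\[
h_C(f)=\max_{x\in C}\int fg_x\,d\nu\in[0,1].
\]
This is continuous in $C$ and $1$-Lipschitz in $f$. Fix a countable set $F$ of probability densities that is $L^1$-dense among all of them. We claim that
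\begin{equation}\label{eq:coding}
C\not\subseteq Q\iff\text{some $A\subseteq Z$ with $\nu(A)>0$ has }\int_Af\,d\nu\le h_C(f)\text{ for all }f\in F.
\end{equation}
If $x\in C\setminus Q$, take $A=\{g_x=1\}$. Conversely, the inequality extends from $F$ to all densities. For $f=\one_A/\nu(A)$ it gives $h_C(f)=1$. So some $x\in C$ has $g_x=1$ almost everywhere on $A$, and this $x$ is not in $Q$.

\paragraph{The Null}
Let $I=F\times(\mathbb Q\cap(0,1])$, and let $\cY$ be the disjoint union of $Z$, $I\times\{0,1\}$ and one further point $o$. Put $\epsilon=\alpha/3$. For $i=(f,q)\in I$, define a probability distribution $P_i$ that has density $\epsilon f$ relative to $\nu$ on $Z$, and point masses
\[
P_i(\{(i,1)\})=\alpha-\epsilon q,\qquad P_i(\{(i,0)\})=\alpha-\epsilon,\qquad P_i(\{o\})=1-2\alpha+\epsilon q .
\]
Let $\mu$ be a mixture of all $P_i$ with positive weights. It charges every point outside $Z$. On $Z$ it is equivalent to $\nu$, because $F$ is dense. Set
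\[
\cH=\{(1-1/k)P_i+\mu/k:\ i\in I,\ k=1,2,\dots\}.
\]
All members of $\cH$ are equivalent to $\mu$. A region $W$ has level $\alpha$ for $\cH$ if and only if $P_i(W)\le\alpha$ for all $i$. One direction follows by letting $k\to\infty$, the other because $\mu$ is a mixture of the $P_i$. A level-$\alpha$ region is admissible if and only if no non-null set outside it can be added without violating the level.

\paragraph{The Reduction}
For each $i=(f,q)$, let $W_C$ contain $(i,1)$ if $q\ge h_C(f)$, and $(i,0)$ otherwise. Let it contain no other points. Each of these countably many choices is a Borel function of $C$, so $C\mapsto W_C$ is a Borel map into $\cW$. Clearly $W_C$ has level $\alpha$.

The point $o$ cannot be added, since $P_i(\{o\})>1-2\alpha\ge\alpha$. The second point of a pair $\{(i,0),(i,1)\}$ cannot be added either, since the pair has $P_i$-mass at least $2\alpha-2\epsilon>\alpha$. Now consider adding $A\subseteq Z$. If $(i,0)\in W_C$, then $P_i(W_C\cup A)\le\alpha$ automatically. If $(i,1)\in W_C$, this inequality says that $\int_Af\,d\nu\le q$. So $A$ can be added if and only if $\int_Af\,d\nu\le q$ for all $(f,q)\in I$ with $q\ge h_C(f)$. Equivalently, $\int_Af\,d\nu\le h_C(f)$ for all $f\in F$. By \eqref{eq:coding}, $W_C$ is admissible if and only if $C\subseteq Q$.

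Finally, the level-$\alpha$ regions form a closed subset of $\cW$, and strict inclusion modulo null sets is a Borel relation. The regions that have a strictly larger level-$\alpha$ region thus form an analytic set. So the admissible regions form a coanalytic set, which is complete by the reduction. A representation through $\mathcal D$ would make it analytic, and is therefore impossible. \qed

\section{Supporting Information for Section~\ref{sec:ci}}
\begin{proof}[Proof of Theorem~\ref{thm:ci}]
All $P\in\cP$ are equivalent to $\mu$, so `a.s.' and `a.e.' coincide. Admissibility implies \eqref{eq:C} by Theorem~\ref{thm:general}(1).

\medskip\noindent\emph{\eqref{eq:C} implies (i)--(iii).}
Condition (i) is immediate. Regularity gives $R_\theta\ge\sigma(\theta)/F_J$ a.e.\ for $\theta\in J$. The complement of $K^+$ is the union, over rational $q\in\Theta$ and rational $c>0$, of the intervals $\{x\in\Theta:x<q,\ \sigma\ge c\text{ on }[x,q]\}$. In particular $K^+$ is Borel.

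Suppose that $\{l_b<r_b,\ l_b\notin K^+\}$ is non-null. By countable additivity there are a non-null set $A$, constants $q$, $c>0$ and $k<\infty$, and a compact interval $J$ such that, on $A$,
\[
l_b<q<r_b,\qquad[l_b,q]\subseteq J,\qquad\sigma\ge c\text{ on }[l_b,q],\qquad F_J\le k .
\]
Replace $\delta_b$ by $[q,r_b]$ on $A$. The new rule is strictly better, since some fixed rational lies in $(l_b,q)$ on a non-null part of $A$. For each $\theta$, the loss changes only on $A\cap\{l_b\le\theta<q\}$. There it becomes $b$, and $R_\theta\ge c/k$ a.e. This violates \eqref{eq:C} with $t=bk/c$. Right endpoints are treated symmetrically, which proves (ii).

If $\delta_b=\{x\}$ on a non-null set and $\sigma(x)>0$, replace $\delta_b$ by $\emptyset$ on a non-null subset on which $F_{\{x\}}$ is bounded. This violates \eqref{eq:C} in the same way, and proves (iii).

\medskip\noindent\emph{(i)--(iii) imply admissibility.}
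We first show that the intervals are nested. For $\beta<b'$ in $\cB$, replacing $\delta_\beta$ by $\delta_\beta\cap\delta_{b'}$ gives a rule that is at least as good as $\delta$ and compatible with $(S_\theta)$. By (i) it is equivalent to $\delta$. So, for each $\theta$, we have $\theta\in\delta_{b'}$ a.e.\ on $\{\theta\in\delta_\beta\}$. Since $S_\theta$ is a countable supremum,
\begin{equation}\label{eq:nested}
S_\theta\le\beta^-:=\sup\big(\{0\}\cup(\cB\cap(0,\beta))\big)\quad\text{a.e.\ on }\{\theta\in\delta_\beta\}.
\end{equation}

Let $\delta'$ be safe and at least as good as $\delta$. Its envelopes satisfy $S'_\theta\ge S_\theta$ a.e. By (i), it suffices to show that $\delta'$ is compatible with $(S_\theta)$. Suppose it is not. Then there are $b$, $\theta_0$ and $c\in(0,b)$ such that $\{\theta_0\notin\delta'_b,\ S_{\theta_0}<c\}$ is non-null. On this event, $\delta'_b$ is empty or is a compact interval on one side of $\theta_0$. By symmetry we may assume that there are $q>\theta_0$ and a non-null set $A$ on which
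\[
\delta'_b\cap(-\infty,q]=\emptyset\qquad\text{and}\qquad S_{\theta_0}<c .
\]
Let $\beta$ be an element of $\cB\cap[c,b)$ if there is one, and let $\beta=b$ otherwise. In both cases $\beta\ge c$ and $\gamma:=b-\beta^->0$. Since $S_{\theta_0}<\beta$ on $A$, we have $\theta_0\in\delta_\beta$ a.e.\ on $A$.

For $\theta\le q$ we have $S'_\theta\ge b$ a.e.\ on $A$. By \eqref{eq:nested}, $S'_\theta\ge S_\theta+\gamma$ a.e.\ on $A\cap\{\theta\in\delta_\beta\}$. As $S'_\theta$ is an e-variable, for every compact $J\subset\Theta$ we obtain
\begin{equation}\label{eq:lower}
\sigma(\theta)\ge\gamma\int_{A\cap\{\theta\in\delta_\beta\}}f_J\,d\mu\qquad\text{for all }\theta\in J\text{ with }\theta\le q .
\end{equation}

If $\delta_\beta=\{\theta_0\}$ on a non-null part of $A$, then \eqref{eq:lower} gives $\sigma(\theta_0)>0$, contradicting (iii). Otherwise $l_\beta<\min(q,r_\beta)$ a.e.\ on $A$. Using (ii), shrink $A$ to a non-null set on which $l_\beta\in K^+$ and $l_\beta<q'<r_\beta$, for a fixed $q'<q$. The numbers $x$ with $\mu(A\cap\{l_\beta\le x\})=0$ form a half-line, possibly empty, and $l_\beta$ lies in it only on a null part of $A$. So we can choose a value $x$ taken by $l_\beta$ on $A$ for which $A\cap\{l_\beta\le x\}$ is non-null. On this set, $\delta_\beta$ contains all of $J=[x,q']$. By \eqref{eq:lower}, $\sigma$ is bounded away from zero on $J$. This contradicts $x\in K^+$.
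\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
The model is regular and (iii) is vacuous. If $\sigma$ vanishes on a dense set, then $K^+=K^-=\Theta$, and (ii) holds.

Conversely, (ii) and the assumption on the endpoints show that $\{\sigma<1/k\}$ is dense for every $k$. By Lemma~\ref{lem:version} we may take $S_\theta(y)=\sup_{b\in\cB_0}b\,\one\{\theta\notin\delta_b(y)\}$, which is lower semicontinuous in $\theta$. By Fatou's lemma, $\sigma(\theta)=1-\int S_\theta\,p_\theta\,d\mu$ is upper semicontinuous. The sets $\{\sigma<1/k\}$ are thus open as well as dense. By Baire's theorem, their intersection $\{\sigma=0\}$ is dense. The corollary now follows from Theorem~\ref{thm:ci}.
\end{proof}

\end{document}
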